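# LEBESGUE TYPE INEQUALITIES FOR GREEDY APPROXIMATION IN THE GABOR DICTIONARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dictionary for which matching pursuit was designed: all translations, modulations and dilations of the Gaussian in $L_2(\mathbb R)$. Its coherence equals one. We prove that for every $f$ the Pure and the Orthogonal Greedy Algorithms reach the error of best $m$-term approximation, up to an additive term $\varepsilon\|f\|$, in a number of steps polynomial in $m$ and $1/\varepsilon$. We assume no separation of the atoms and no bounds on their scales, frequencies or coefficients. The proof rests on a Bernstein type inequality: every combination $h$ of $m$ atoms has another expansion whose coefficients have $\ell_1$ norm at most $Cm^7\|h\|$. We derive it from an approximate form of quasiorthogonality. The span of any $m$ atoms is reproduced, with relative error $\varepsilon$, by $Cm^{14}\ln^3(2/\varepsilon)$ elements of one orthonormal local cosine basis. The exponents are not optimized, but $14$ cannot be replaced here by a number less than $2$.

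## 1. INTRODUCTION

Lebesgue's classical estimate
$$\|f-S_n(f)\|_\infty\le C\ln(n+2)\,E_n(f)_\infty$$
says that Fourier sums are almost as good as the best trigonometric polynomials. Donoho, Elad and Temlyakov [DET] asked for comparisons of this kind between greedy algorithms and best approximation in redundant systems.

Let $\mathcal D$ be a dictionary in a Hilbert space, that is, a set of unit vectors (atoms) with dense span. Write $\Sigma_m(\mathcal D)$ for the set of combinations of at most $m$ atoms, and put
$$\sigma_m(f,\mathcal D):=\inf_{h\in\Sigma_m(\mathcal D)}\|f-h\|.$$

**Pure Greedy Algorithm (PGA).** Put $f_0:=f$. Given $f_n$, choose $g\in\mathcal D$ with the largest $|\langle f_n,g\rangle|$ and put $f_{n+1}:=f_n-\langle f_n,g\rangle g$.

**Orthogonal Greedy Algorithm (OGA).** Put $f_0^o:=f$. Given $f_n^o$, choose $g\in\mathcal D$ with the largest $|\langle f_n^o,g\rangle|$. Let $f^o_{n+1}$ be the component of $f$ orthogonal to all atoms chosen so far.

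Let $M:=\sup_{g\ne g'}|\langle g,g'\rangle|$ be the coherence of $\mathcal D$. It is proved in [DET] that
$$\|f_m\|^2\le 2\|f\|\,\sigma_m(f,\mathcal D)+10Mm\|f\|^2,\qquad m\le 1/(2M),\tag{1.1}$$
and that $\|f^o_{[m\log m]}\|\le24\sigma_m(f,\mathcal D)$ for $m\le0.05M^{-2/3}$. Livshitz [L] reduced the number of steps of the OGA to $2m$, for $m\le1/(20M)$. Zhang [Z] obtained $O(m)$ steps under the restricted isometry property; see also [CDD].

Some hypothesis on $\mathcal D$ is necessary. Let $\{h_k\}_{k\ge0}$ be an orthonormal basis and let $f=(2n)^{-1/2}(h_1+\dots+h_{2n})$. Add to the basis the normalized vector $h_0+\delta f$. Then $\sigma_2(f)=0$, but for small $\delta$ both algorithms leave half of the energy of $f$ after $n$ steps.

The above results require distinct atoms to be nearly orthogonal. This excludes the dictionary for which Mallat and Zhang [MZ] proposed the PGA under the name of matching pursuit. That is the *Gabor dictionary* $\mathcal G$ in the complex space $L_2(\mathbb R)$, which consists of the functions
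$$g_{a,u,\xi}(x):=2^{1/4}a^{-1/2}e^{-\pi(x-u)^2/a^2}e^{i\xi x},\qquad a>0,\quad u,\xi\in\mathbb R .$$
Here $M=1$. A unit vector of $\Sigma_m(\mathcal G)$ may have arbitrarily large coefficients, and the cancellation between them may involve many scales and frequencies at once.

We prove an analogue of (1.1) for $\mathcal G$, valid for all $m$. The algorithms may even be confined to the lattice
$$\mathcal G_0:=\{g_{2^j,\,2^{j-1}k,\,2^{-j}\pi l}:\ j,k,l\in\mathbb Z\},$$
while the best approximation is taken from the following larger dictionary.

**Definition 1.** For an integer $d\ge0$, let $\mathcal E_d$ be the set of all functions of norm one in $L_2(\mathbb R)$ of the form
$$R(x)\,e^{\alpha x^2+\beta x}\,\chi_\Delta(x),\qquad \alpha\in\mathbb R,\quad\beta\in\mathbb C .$$
Here $\Delta$ is a finite or infinite interval, and $R$ is a quotient of two complex polynomials of degree at most $d$.

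Thus $\mathcal G\subset\mathcal E_0$ and $\sigma_m(f,\mathcal E_d)\le\sigma_m(f,\mathcal G)$. The dictionaries $\mathcal E_d$ also contain damped sinusoids, pieces of splines with free knots, and modulated rational functions. Below, $C$ and $c$ are positive constants depending only on $d$, unless other parameters are shown.

**Theorem 1.** *Let $\mathcal D$ be $\mathcal G$, $\mathcal G_0$, or any dictionary in $L_2(\mathbb R)$ that contains $\mathcal G_0$ and for which the greedy steps are defined. Then for all $f\in L_2(\mathbb R)$ and $m,n\ge1$, every realization of the PGA and of the OGA with regard to $\mathcal D$ satisfies*
$$\|f_n\|^2\le\sigma_m(f,\mathcal E_d)^2+C\Big(\frac{m^{14}}n\Big)^{1/5}\|f\|^2,\tag{1.2}$$
$$\|f_n^o\|^2\le\sigma_m(f,\mathcal E_d)^2+C\,\frac{m^{14}}n\,\|f\|^2.\tag{1.3}$$

For $\mathcal G$ and $\mathcal G_0$ the maximizers always exist, because the atoms tend weakly to zero as their parameters leave compact sets.

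The general convergence theorems for greedy algorithms [DT], [BCDD] involve the $\ell_1$ norm of the coefficients of an approximant. They say nothing about $\sigma_m$ unless this norm can be controlled. The next theorem provides the control.

**Theorem 2.** *Let $0<p\le1$. Every $h\in\Sigma_m(\mathcal E_d)$ has an expansion $h=\sum_{g\in\mathcal G_0}c_gg$ with*
$$\Big(\sum_g|c_g|^p\Big)^{1/p}\le C(d,p)\,m^{14(1/p-1/2)}\|h\|.\tag{1.4}$$

In particular, however its terms cancel, such an $h$ has inner product at least $cm^{-7}\|h\|$ in modulus with a single Gabor atom.

**Corollary 1.** *Suppose that $\sigma_m(f,\mathcal E_d)=O(m^{-r})$ with $r>0$. Then, for $\mathcal D$ as in Theorem 1,*
$$\|f_n\|=O(n^{-r/(14+10r)}),\qquad \|f_n^o\|=O(n^{-r/(14+2r)}).$$
*If $0<p\le1$ and $r>14(1/p-1/2)$, then $f$ has an expansion in $\mathcal G_0$ with coefficients in $\ell_p$.*

So matching pursuit in $\mathcal G$ converges at some power rate if and only if $\sigma_m(f,\mathcal G)$ decays at some power rate.

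Our approach to Theorem 2 comes from the notion of a $\lambda$-quasiorthogonal dictionary [T], [DET]. This notion requires that any $m$ atoms lie in the span of at most $\lambda m$ atoms $\varphi_j$ such that $\max_j|\langle f,\varphi_j\rangle|\ge(\lambda m)^{-1/2}\|f\|$ on that span.

The dictionary $\mathcal G$ has this property for no $\lambda$. Indeed, Gabor atoms are linearly independent, so two close atoms $g,g'$ must themselves be among the $\varphi_j$. The element of the biorthogonal system that corresponds to $g$ then has norm at least $1/\|g-g'\|$. We show that a version of the property holds if one allows a small error and polynomially many functions.

Fix a smooth function $0\le\eta\le1$ with $\eta(t)=0$ for $t\le-1$, $\eta(t)^2+\eta(-t)^2=1$, and $|\eta^{(\nu)}|\le(C\nu^2)^\nu$ for $\nu\ge1$. Such Gevrey cutoffs are standard.

**Definition 2.** Let $E\subset\mathbb R$ be finite. Divide each component of $\mathbb R\setminus E$ into a two-sided sequence of dyadic intervals, the lengths of neighbors differing by a factor of at most $2$. For an interval $I=[x_0,x_1]$ of this partition, let $\delta_0$ be half the length of the shorter of the two intervals meeting at $x_0$, and define $\delta_1$ likewise at $x_1$. Put
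$$b_I(x):=\eta\Big(\frac{x-x_0}{\delta_0}\Big)\eta\Big(\frac{x_1-x}{\delta_1}\Big),\qquad
\psi_{I,l}(x):=\sqrt{\frac2{|I|}}\;b_I(x)\cos\frac{\pi(l+\frac12)(x-x_0)}{|I|},\quad l\ge0 .$$
We call $\Psi=\{\psi_{I,l}\}$ a *local cosine basis*.

By the theorem of Coifman and Meyer [CM], [AWW], every such system is an orthonormal basis of $L_2(\mathbb R)$.

**Theorem 3.** *For any $g_1,\dots,g_m\in\mathcal E_d$ there are a local cosine basis and an enumeration $\psi_1,\psi_2,\dots$ of it such that*
$$\Big\|f-\sum_{k\le n}\langle f,\psi_k\rangle\psi_k\Big\|\le3\exp\big(-c(n/m^{14})^{1/3}\big)\|f\|\tag{1.5}$$
*for all $f\in\operatorname{span}(g_1,\dots,g_m)$ and all $n\ge0$.*

This also gives a Lebesgue type inequality for the best basis method of Coifman and Wickerhauser [CW], in which one selects a basis from a library and keeps the $n$ largest coefficients.

**Corollary 2.** *With the infimum taken over all local cosine bases, for every $f\in L_2(\mathbb R)$,*
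$$\inf_\Psi\sigma_n(f,\Psi)\le\sigma_m(f,\mathcal E_d)+3\exp\big(-c(n/m^{14})^{1/3}\big)\|f\|.$$

**Remark 1.** Replace $\mathcal G$, $\mathcal G_0$ and $\mathcal E_d$ by the sets of tensor products of $\kappa$ of their elements. Then Theorems 1 and 2 hold in $L_2(\mathbb R^\kappa)$, with $14\kappa$ in place of $14$ and with constants depending also on $\kappa$.

**Remark 2.** We do not know the best exponents. Proposition 2.1 shows that $m^{14}$ in (1.5) cannot be replaced by $o(m^2)$. Our proof uses that $\alpha$ is real, so it does not cover chirps.

The closest earlier result is that of Villemoes [V] for Walsh wavelet packets, the dyadic model of $\mathcal G$. He approximates a combination of $m$ packets, with relative error $\varepsilon$, by $O(m^2\log(1/\varepsilon))$ orthogonal ones. In that model atoms cannot coalesce, and disjoint time–frequency tiles are exactly orthogonal. Both properties fail for $\mathcal G$.

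For Gabor atoms of one fixed scale, an $\ell_1$ estimate with the optimal factor $m^{1/2}$ follows from the theory of Hankel forms on the Fock space [JPR]. Hankel operators likewise give sharp Bernstein inequalities for rational functions [P]. Exponential sums without a frequency gap are treated in [CKPS], and Bernstein inequalities for incoherent unions of bases in [GN]. We know of no earlier polynomial bound when positions, scales and frequencies all vary freely.

The proof of Theorem 3 never uses the coefficients of $f$. It uses a differential equation satisfied by the whole span and factored by means of Wronskians. This factorization goes back to Frobenius, and Wronskians were used for counting zeros in [VP]. Away from the singular points of the equation, the local spectrum of $f$ lies near the frequencies of the atoms. We prove this by the parametrix iteration of analytic regularity theory [H, Section 8.6]. Infinitely many scales remain around each singular point. At most of them the equation is close to an Euler equation with integer exponents. Only an exponent with real part $-1/2$ spreads the $L_2$ norm evenly over scales, so these scales contribute little.

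## 2. PROOFS

Fix $g_k=R_ke^{q_k}\chi_{\Delta_k}\in\mathcal E_d$, where $q_k(x)=\alpha_kx^2+\beta_kx$, $k=1,\dots,m$. Let $V$ be their span. Put
$$\xi_k:=\operatorname{Im}\beta_k,\qquad N:=4(d+1)m^2+m,$$
and let $D$ denote differentiation. An *integral fraction* is a finite sum $\sum_zn_z/(x-z)$ with $z\in\mathbb C$ and $n_z\in\mathbb Z$. Its *weight* is $\sum_z|n_z|$.

**Lemma 2.1.** *There is a set $Z\subset\mathbb C$ with $\#Z\le Cm^4$ that contains $0$, $1$ and all points $-\operatorname{Re}\beta_k/(2\alpha_k)$ with $\alpha_k\neq0$, and has the following property. On each component $U$ of $\mathbb R\setminus Z$, all $f\in V$ are smooth and satisfy one equation*
$$(D-q_{k_s}'-v_s)\cdots(D-q_{k_1}'-v_1)f=0.\tag{2.1}$$
*Here $s\le m$, and the $v_j$ are integral fractions of weight at most $N-m$ with poles in $Z$.*

*Proof.* The endpoints of the $\Delta_k$ cut $\mathbb R$ into at most $2m+1$ intervals. Fix one of them. On it each $g_k$ is either zero or $R_ke^{q_k}$, and it has no pole there since $g_k\in L_2$. Choose among these functions a basis $h_j=R_{k_j}e^{q_{k_j}}$, $j=1,\dots,s$, of their span. If $s=0$, then (2.1) reads $f=0$.

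The Wronskians $W_j:=W(h_1,\dots,h_j)$ are not identically zero, because the $h_j$ are linearly independent and meromorphic. Put $W_0:=1$. The operator
$$L_jh:=W(h_1,\dots,h_j,h)/W_j$$
is the unique monic differential operator of order $j$ that annihilates $h_1,\dots,h_j$. Since $L_{j-1}h_j=W_j/W_{j-1}$, we have
$$L_j=\big(D-W_j'/W_j+W_{j-1}'/W_{j-1}\big)L_{j-1}.$$

Write $R_k=P_k/Q_k$. By induction, $(R_ke^{q_k})^{(\nu)}=P_{k,\nu}Q_k^{-\nu-1}e^{q_k}$ with $\deg P_{k,\nu}\le d+\nu(d+1)$. Multiply each column of $W_j$ by the corresponding factor $Q_k^je^{-q_k}$. All entries become polynomials of degree at most $(d+1)j$. Hence
$$W_j=S_j\exp(q_{k_1}+\dots+q_{k_j}),$$
where $S_j$ is a quotient of polynomials of degree at most $(d+1)j^2$.

This gives (2.1) with $v_j=S_j'/S_j-S_{j-1}'/S_{j-1}$, a fraction of weight at most $4(d+1)m^2$. Let $Z$ consist of the zeros and poles of all the $S_j$ for all the intervals, the endpoints of the $\Delta_k$, and the points listed in the statement. $\square$

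We use (2.1) in the following dual form.

**Lemma 2.2.** *Let $\xi\in\mathbb R$ and $\ell_j:=q'_{k_j}-i\xi$. Let $\mu_1,\dots,\mu_s$ be smooth functions without zeros on an open interval $U'\subset U$. Put*
$$w_j:=v_j-\sum_{\nu\le j}\mu_\nu'/\mu_\nu,\qquad K_j:=\mu_j^{-1}(D+\ell_j+w_j),\qquad K:=K_1\cdots K_s.$$
*Then for all $f\in V$ and $\phi\in C_0^\infty(U')$,*
$$\int f(x)e^{-i\xi x}K\phi(x)\,dx=0.\tag{2.2}$$

*Proof.* The function $F=fe^{-i\xi x}$ is annihilated by $(D-\ell_s-v_s)\cdots(D-\ell_1-v_1)$. Put $\Pi_j:=\mu_1\cdots\mu_j$ and $\Pi_0:=1$. Integration by parts gives
$$\int F\,(D+\ell_1+v_1)\cdots(D+\ell_s+v_s)(\Pi_s^{-1}\phi)\,dx=0 .$$
It remains to apply the operator identities $(D+\ell_j+v_j)\Pi_j^{-1}=\Pi_{j-1}^{-1}K_j$ for $j=s,\dots,1$. $\square$

We now choose the basis. Let $E:=\{\operatorname{Re}z:z\in Z\}$, and take the maximal dyadic intervals $I$ with $\operatorname{dist}(I,E)\ge8|I|$. They form a partition as in Definition 2. Indeed, if a neighbor of $I$ had length at most $|I|/4$, then its dyadic parent would also satisfy the distance condition.

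Let $x_I$ be the midpoint of $I$, let $y_I$ be a point of $E$ nearest to $x_I$, and put $\rho_I:=|x_I-y_I|$. By maximality,
$$8|I|\le\rho_I\le18|I|.\tag{2.3}$$
The support $I^*$ of $b_I$ lies in the concentric double of $I$. Almost every point belongs to at most two of the sets $I^*$. Also, with some $C_0\ge2$,
$$|b_I^{(\nu)}|\le(C_0\nu^2/|I|)^\nu,\qquad\nu\ge1.\tag{2.4}$$

For $f\in V$ we shall estimate
$$A(I,\xi):=|I|^{-1/2}\Big|\int f(x)b_I(x)e^{-i\xi x}dx\Big|.$$
Trivially $A(I,\xi)\le2\|f\|_{L_2(I^*)}$.

Real affine changes of variable, acting unitarily on $f$, preserve the form of (2.1) and the weights of the fractions. They also preserve $A(I,\xi)$ and $|I||\xi-\xi_k|$, when $Z$, $I$, $b_I$ and the frequencies are transformed accordingly. We use them to normalize $I$.

For a parameter $Q$ and an integer $0\le n\le Q/2$, put
$$[\phi]_n:=\max_{0\le\nu\le n}Q^{-\nu}\sup_{t\in\mathbb R}e^{|t|/4}|\phi^{(\nu)}(t)|.$$
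Suppose that $w$ is holomorphic and $|w|\le B$ within distance $1$ of $\operatorname{supp}\phi$. Then
$$[\phi']_{n-1}\le Q[\phi]_n\quad(n\ge1),\qquad[w\phi]_n\le2B[\phi]_n.\tag{2.5}$$
The second inequality follows from Leibniz's rule and Cauchy's estimates, since $\sum_l\binom\nu l\,l!\,Q^{-l}\le\sum_l(\nu/Q)^l\le2$.

Our first estimate deals with frequencies far from all the $\xi_k$.

**Lemma 2.3.** *Let $\omega:=|I|\min_k|\xi-\xi_k|$. Then for $f\in V$,*
$$A(I,\xi)\le C\exp\big(-c(\omega/m^3)^{1/2}\big)\|f\|_{L_2(I^*)}.$$

*Proof.* In view of the trivial bound, it is enough to prove $A(I,\xi)\le Ce^{-L}\|f\|_{L_2(I^*)}$ when $L\ge1$ is an integer and $\omega\ge C_1m^3L^2$, with $C_1$ large.

Normalize so that $x_I=0$ and $|I|=1$. Then $I^*\subset[-1,1]$, and every complex number with real part in $E$ has modulus at least $8$. This applies to the points of $Z$. It also applies to the zero of each nonconstant $\ell_j$. Indeed, $\alpha_{k_j}$ is real, so this zero has real part $-\operatorname{Re}\beta_{k_j}/(2\alpha_{k_j})$ whatever $\xi$ is.

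Apply Lemma 2.2 with $U'=(-2,2)$ and $\mu_j=\ell_j$. The $w_j$ are integral fractions of weight at most $N$. In the disc $|x|\le2$ we have
$$|\ell_j(x)|\ge\tfrac34|\ell_j(0)|\ge\omega/2,\qquad|w_j(x)|\le N/6.$$

Put $n:=mL$ and $Q:=C_0n^2$. Then $[b_I]_n\le2$ by (2.4). We have $K_j-1=\ell_j^{-1}(D+w_j)$. So for $\phi$ supported in $I^*$ and $1\le\nu\le n$, (2.5) gives
$$[(K_j-1)\phi]_{\nu-1}\le\frac{4(Q+N)}\omega[\phi]_\nu\le\frac1{4m}[\phi]_\nu ,$$
provided $C_1$ is large enough. Expanding the product $K$, we obtain for $m\le\nu\le n$
$$[(1-K)\phi]_{\nu-m}\le\big((1+\tfrac1{4m})^m-1\big)[\phi]_\nu\le e^{-1}[\phi]_\nu .$$

Thus $(1-K)^Lb_I$ is supported in $I^*$ and bounded by $2e^{-L}$. Applying (2.2) $L$ times gives
$$\int fe^{-i\xi x}b_I\,dx=\int fe^{-i\xi x}(1-K)^Lb_I\,dx ,$$
and the Cauchy–Schwarz inequality finishes the proof. $\square$

Our second estimate deals with frequencies near some $\xi_k$. For $y\in E$ and $1\le k\le m$, let $\Lambda(y,k)$ be the set of those of the following numbers that are defined, finite and positive:
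$$|z-y|\quad(z\in Z);\qquad\frac1{|q_j'(y)-i\xi_k|},\quad\frac1{|q_j''|^{1/2}},\quad\frac{|q_j'(y)-i\xi_k|}{|q_j''|}\quad(1\le j\le m).$$
All of them scale as lengths under affine changes of variable. We have $1\le\#\Lambda(y,k)\le Cm^4$. Put
$$\tau(I,k):=\min_{\rho\in\Lambda(y_I,k)}|\ln(\rho_I/\rho)|.$$

**Lemma 2.4.** *Let $\omega\ge2m$ and $|I||\xi-\xi_k|\le\omega$. Then for $f\in V$,*
$$A(I,\xi)\le\omega^{Cm}e^{-\tau(I,k)/16}\|f\|.$$

*Proof.* Write $\tau=\tau(I,k)$. By the trivial bound we may assume $\tau\ge16$. Normalize so that $y_I=0$ and $x_I=1$. Then $1/18\le|I|\le1/8$ and $I^*\subset[7/8,9/8]$. No element of $\Lambda(0,k)$ lies in $(e^{-\tau},e^\tau)$.

Consider the annulus
$$\Omega:=\{x\in\mathbb C:\ e^{-\tau/4}\le|x|\le e^{\tau/4}\}.$$
It contains no point of $Z$. Hence one equation (2.1) holds on $U':=(e^{-\tau/4},e^{\tau/4})$. We shall use Lemma 2.2 with the frequency $\xi_k$, so that $\ell_j=q'_{k_j}-i\xi_k$.

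We have $x\ell_j(x)=\ell_j'x^2+\ell_j(0)x$, where $\ell_j'$ is a constant. Call $j$ *slow* if $|\ell_j'|\le e^{-2\tau}$ and $|\ell_j(0)|\le e^{-\tau}$, and *fast* otherwise.

If $j$ is fast, the definition of $\Lambda$ gives $|\ell_j'|\ge e^{2\tau}$ or $|\ell_j(0)|\ge e^\tau$. So one of the two terms of $x\ell_j$ has modulus at least $e^{3\tau/4}$ on $\Omega$. If both terms are nonzero, then $|\ell_j(0)/\ell_j'|\in\Lambda(0,k)$, and their moduli differ on $\Omega$ by a factor of at least $e^{3\tau/4}$. Consequently, on $\Omega$,
$$|x\ell_j|\le e^{-\tau/2}\ \text{ for slow }j,\qquad|x\ell_j|\ge e^{\tau/2}\ \text{ for fast }j.\tag{2.6}$$

Choose $\mu_j=1/x$ for slow $j$ and $\mu_j=\ell_j$ for fast $j$. Each $w_j$ is an integral fraction of weight at most $N$. Each of its poles $z$ satisfies $|z|\le e^{-\tau}$ or $|z|\ge e^\tau$. On $\Omega$, the function $x/(x-z)$ equals $1+O(e^{-\tau/2})$ in the first case and $O(e^{-\tau/2})$ in the second. Therefore
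$$xw_j(x)=n_j+O(Ne^{-\tau/2})\ \text{ on }\Omega,\qquad n_j\in\mathbb Z,\quad|n_j|\le N.\tag{2.7}$$
The operators of Lemma 2.2 are
$$K_j=xD+xw_j+x\ell_j\quad(j\text{ slow}),\qquad K_j=1+(x\ell_j)^{-1}(xD+xw_j)\quad(j\text{ fast}).$$

Pass to the variable $t=\ln x$ by the map $\phi\mapsto e^{t/2}\phi(e^t)$. This map is unitary from $L_2(0,\infty)$ to $L_2(\mathbb R)$ and turns $xD$ into $D-\frac12$. We keep the notation $K_j$ and $K$ for the transformed operators. Their coefficients are holomorphic for $|\operatorname{Re}t|\le\tau/4$. Put
$$K_j^0:=D+n_j-\tfrac12\quad(j\text{ slow}),\qquad K_j^0:=1\quad(j\text{ fast}),\qquad K^0:=K_1^0\cdots K_s^0 .$$

Take $Q=2m$, and consider functions $\Phi$ supported in $|t|\le\tau/4-1$. Regard the operators as maps from $[\cdot]_\nu$ to $[\cdot]_{\nu-1}$, $1\le\nu\le m$. By (2.5)–(2.7), $K_j$ and $K_j^0$ have norm at most $CN$, and $K_j-K_j^0$ has norm at most $CNe^{-\tau/2}$. Replacing the factors one at a time, we get
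$$[(K-K^0)\Phi]_0\le m(CN)^me^{-\tau/2}[\Phi]_m.\tag{2.8}$$

Let $\theta(x):=b_I(x)e^{-i(\xi-\xi_k)x}$ and $\Theta(t):=e^{t/2}\theta(e^t)$. By (2.4), $|\theta^{(l)}|\le(Cm^2+18\omega)^l$ for $l\le m$. The operator $(xD+\frac12)^\nu$ is a combination of the operators $x^lD^l$, $l\le\nu$, with nonnegative coefficients whose sum is at most $(\nu+1)^\nu$. Hence $[\Theta]_m\le\omega^{Cm}$.

We now use that the $n_j$ are integers. Since $|n_j-\frac12|\ge\frac12$, the operator $D+n_j-\frac12$ has a fundamental solution that is supported on a half-line and bounded by $e^{-|t|/2}$. Convolution with it increases $[\cdot]_m$ by a factor of at most $\int_0^\infty e^{-t/4}dt=4$. Thus there is a smooth $\Phi_0$ with
$$K^0\Phi_0=\Theta,\qquad[\Phi_0]_m\le\omega^{Cm}.$$

Put $\Phi(t):=\eta(\tau/2-3-2|t|)\,\Phi_0(t)$. This function equals $\Phi_0$ for $|t|\le\tau/4-2$ and vanishes for $|t|\ge\tau/4-1$. By Leibniz's rule, $[\Phi]_m\le\omega^{Cm}$.

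The function $\Theta-K^0\Phi=K^0(\Phi_0-\Phi)$ vanishes for $|t|<\tau/4-2$ and is bounded by $\omega^{Cm}e^{-|t|/4}$. Together with (2.8), this yields
$$\|\Theta-K\Phi\|_{L_2(\mathbb R)}\le\omega^{Cm}e^{-\tau/16}.$$
Let $\phi\in C_0^\infty(U')$ correspond to $\Phi$. By (2.2),
$$|I|^{1/2}A(I,\xi)=\Big|\int fe^{-i\xi_kx}(\theta-K\phi)\,dx\Big|\le\omega^{Cm}e^{-\tau/16}\|f\|.$$
Since $|I|\ge1/18$, the lemma follows. $\square$

*Proof of Theorem 3.* Consider the pairs $(I,\xi)$ with $|I|\xi\in\pi(\mathbb Z+\frac12)$. Two of them, $(I,\pm\xi)$ with $\xi=\pi(l+\frac12)/|I|$, belong to $\psi_{I,l}$, and
$$|\langle f,\psi_{I,l}\rangle|^2\le A(I,\xi)^2+A(I,-\xi)^2.\tag{2.9}$$
For an integer $L\ge1$ put
$$\omega:=C_2m^3(L+\ln m)^2,\qquad T:=C_3m(L+\ln m),$$
where first $C_2$ and then $C_3$ will be taken large.

Call a triple $(I,\xi,k)$ *resonant* if $|I||\xi-\xi_k|\le\omega$. Call a pair $(I,\xi)$ *essential* if it is part of a resonant triple with $\tau(I,k)\le T$. These notions do not depend on $f$. Let $f\in V$ and $\|f\|=1$.

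First consider the pairs that are part of no resonant triple. For fixed $I$ and $k$, the values of $|I||\xi-\xi_k|$ exceeding $\omega$ form two progressions with step $\pi$. By Lemma 2.3, the sum of $A(I,\xi)^2$ over these pairs is at most
$$Cm\sum_{n\ge0}\exp\Big(-2c\Big(\frac{\omega+\pi n}{m^3}\Big)^{1/2}\Big)\sum_I\|f\|^2_{L_2(I^*)}\le Cm^4\exp\big(-c(\omega/m^3)^{1/2}\big).$$
This is at most $\frac12e^{-2L}$ if $C_2$ is large.

Next we count the resonant triples with $n\le\tau(I,k)<n+1$, for an integer $n\ge0$. There are at most $Cm^4$ choices of $y=y_I$, then $m$ choices of $k$, and at most $Cm^4$ choices of $\rho\in\Lambda(y,k)$. The intervals of the partition do not overlap, so by (2.3) at most $C$ of them satisfy $y_I=y$ and $n\le|\ln(\rho_I/\rho)|<n+1$. Finally, there are at most $C\omega$ choices of $\xi$. So the number of these triples is at most $Cm^9\omega$.

By Lemma 2.4, the sum of $A(I,\xi)^2$ over the resonant triples with $\tau(I,k)>T$ is therefore at most
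$$Cm^9\omega\cdot\omega^{Cm}e^{-T/8}.$$
Since $\ln\omega\le C(L+\ln m)$, this is at most $\frac12e^{-2L}$ if $C_3$ is large.

Let $\Psi_L$ be the set of basis functions to which an essential pair belongs. By (2.9) and the two bounds above, $\operatorname{dist}(f,\operatorname{span}\Psi_L)\le e^{-L}$. The same count gives
$$\#\Psi_L\le Cm^9\omega(T+1)\le Cm^{13}(L+\ln m)^3\le C_4m^{14}L^3.$$

The sets $\Psi_L$ increase with $L$ and exhaust the basis. Enumerate the basis in the order in which its elements enter these sets. Given $n$, take $L=[(n/(C_4m^{14}))^{1/3}]$. Then (1.5) follows, the case $L=0$ being trivial. $\square$

*Proof of Theorem 2.* We use a standard fact [G, Sections 7.5 and 13.5]. The system $\{g_{1,k/2,\pi l}\}$ is a frame with a dual window $\gamma$ in the Schwartz class. That is, for all $\psi\in L_2(\mathbb R)$,
$$\psi=\sum_{k,l\in\mathbb Z}\big\langle\psi,\gamma(\cdot-k/2)e^{i\pi l\,\cdot}\big\rangle\,g_{1,k/2,\pi l}.$$

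Let $\psi$ be a local cosine with $|I|=1$ and frequency $\xi$. Integration by parts and (2.4) show that, for every $b>0$, its coefficients are bounded by
$$C(b)\,(1+|k/2-x_I|)^{-b}\sum_\pm(1+|\pi l\pm\xi|)^{-b}.$$
So their $p$th powers sum to at most $C(p)$. By dyadic dilation, every local cosine has an expansion in $\mathcal G_0$ with this bound.

Apply Theorem 3 to the atoms of $h$. Split the basis into consecutive blocks of $J:=m^{14}$ elements, numbered $j=0,1,\dots$. The coefficients of $h$ in block $j$ have $\ell_2$ norm at most $3e^{-cj^{1/3}}\|h\|$. By Hölder's inequality,
$$\sum_k|\langle h,\psi_k\rangle|^p\le J^{1-p/2}\sum_{j\ge0}\big(3e^{-cj^{1/3}}\|h\|\big)^p\le C(d,p)J^{1-p/2}\|h\|^p.$$
Substitute the expansions of the $\psi_k$ and collect terms. Since $p\le1$, this gives (1.4). $\square$

Theorem 1 follows from Theorem 2 by known recurrences. The estimate for the OGA in the next lemma is from [BCDD]. The argument for the PGA adapts that of [DT].

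**Lemma 2.5.** *Let $\|f\|=1$ and $h=\sum_{g\in\mathcal D}c_gg$ with $\sum|c_g|\le B$, $B>0$. Then for $n\ge1$,*
$$\|f_n^o\|^2\le\|f-h\|^2+4B^2/n,\qquad\|f_n\|^2\le\|f-h\|^2+(4B^2/n)^{1/5}.$$

*Proof.* Let $F_k$ be the residual of either algorithm. Put
$$\sigma:=\|f-h\|,\qquad e_k:=\|F_k\|^2-\sigma^2,\qquad d_k:=\sup_{g\in\mathcal D}|\langle F_k,g\rangle|.$$
Then $e_{k+1}\le e_k-d_k^2$. We may assume $e_n>0$, so that $e_k>0$ for all $k\le n$.

Put $B_k:=B$ for the OGA and $B_k:=B+\sum_{j<k}d_j$ for the PGA. We have $F_k=(f-h)+h-(f-F_k)$. For the OGA the last term is orthogonal to $F_k$. For the PGA it is a combination of atoms with coefficients of moduli $d_0,\dots,d_{k-1}$. In both cases
$$\|F_k\|^2\le\sigma\|F_k\|+d_kB_k,\qquad\text{and hence}\qquad e_k\le2d_kB_k.$$

It follows that $a_k:=e_k/B_k^2$ satisfies $a_{k+1}\le a_k(1-a_k/4)$ for $k<n$. Thus $1/a_{k+1}\ge1/a_k+1/4$ and $a_n\le4/n$. This proves the assertion for the OGA.

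For the PGA we also have
$$e_{k+1}\le e_k\Big(1-\frac{d_k}{2B_k}\Big),\qquad B_{k+1}^{1/2}\le B_k^{1/2}\Big(1+\frac{d_k}{2B_k}\Big).$$
Hence $e_nB_n^{1/2}\le e_0B^{1/2}\le B^{1/2}$, and $e_n^5=a_n(e_nB_n^{1/2})^4\le4B^2/n$. $\square$

*Proof of Theorem 1.* Let $\|f\|=1$, and let $h$ be the orthogonal projection of $f$ onto the span of any $m$ elements of $\mathcal E_d$. Then $\|h\|\le1$. By Theorem 2 with $p=1$, Lemma 2.5 applies with $B=Cm^7$. Take the infimum over the $m$ elements. $\square$

*Proof of Corollaries 1 and 2.* For the two rates, take $m=[n^{1/(14+10r)}]$ in (1.2) and $m=[n^{1/(14+2r)}]$ in (1.3).

For the expansion, choose $h_j\in\Sigma_{2^j}(\mathcal E_d)$ with $\|f-h_j\|=O(2^{-jr})$. Apply Theorem 2 to $h_0$ and to the differences $h_{j+1}-h_j$. The $p$th powers of the coefficients of the $j$th difference sum to $O(2^{jp(14(1/p-1/2)-r)})$, and these bounds are summable in $j$.

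Corollary 2 follows by applying (1.5) to the projection $h$ from the proof of Theorem 1. $\square$

*Proof of Remark 1.* A combination $h$ of $m$ tensor products lies in $V_1\otimes\dots\otimes V_\kappa$, where each $V_\nu$ is spanned by $m$ elements of $\mathcal E_d$. For each $V_\nu$ take the basis and the blocks from the proof of Theorem 2. The projector onto block $j$, restricted to $V_\nu$, has norm at most $3e^{-cj^{1/3}}$. Operator norms multiply under tensor products. So the $J^\kappa$ coefficients of $h$ in the block $(j_1,\dots,j_\kappa)$ have $\ell_2$ norm at most $\|h\|\prod_\nu3e^{-cj_\nu^{1/3}}$. The proofs of Theorems 2 and 1 now apply with $J^\kappa$ in place of $J$. $\square$

Finally, we show that a polynomial loss in Theorem 3 is necessary.

**Proposition 2.1.** *For every $m$ there are $2m$ Gabor atoms with the following property. If each of them is within distance $1/2$ of the span of the same $n$ elements of a local cosine basis, then $n\ge cm^2$.*

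*Proof.* We may assume $m\ge8$ and $n\le m^2$. Take the spikes $g_{a,k/m,0}$ and the waves $h_k:=g_{1,1/2,k\omega}$, $k=1,\dots,m$. Here $a$ is small and $\omega$ is large, both depending only on $m$.

Each spike $g$ satisfies $|\langle g,\psi_{I,l}\rangle|\ge1/(2m)$ for one of the $n$ chosen functions. On the other hand,
$$|\langle g,\psi_{I,l}\rangle|\le\min\big(C(a/|I|)^{1/2},\ \|g\|_{L_2(I^*)}\big).$$
So for small $a$ the partition has an interval inside the $1/(4m)$-neighborhood of each point $k/m$. Hence every interval of the partition that meets $[1/4,3/4]$ has length at most $2/m$.

Let $\Psi'$ be the set of basis functions whose support meets $[1/4,3/4]$. They all have $|I|\le4/m$. For each $k$,
$$\sum_{\psi\in\Psi'}|\langle h_k,\psi\rangle|^2\ge\|h_k\|^2_{L_2[1/4,3/4]}\ge\tfrac12 .$$
The functions that were not chosen contribute at most $1/4$ to this sum. So the chosen ones contribute at least $1/4$.

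Now fix $\psi=\psi_{I,l}\in\Psi'$. For every $k$ we have $|\langle h_k,\psi\rangle|^2\le C|I|$. If $|I|>m^{-2}$, integration by parts also gives $|\langle h_k,\psi\rangle|\le Cm/\omega$ for all $k$ with at most one exception. So for large $\omega$, whatever the length of $I$, we have $\sum_k|\langle h_k,\psi\rangle|^2\le C/m$. Summing over the chosen functions in $\Psi'$ gives $m/4\le Cn/m$. $\square$
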